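\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}\;}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}\;}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\fpt}{\mathrm{FPT}}
\newcommand{\wone}{\mathrm{W}[1]}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\pen}{pen}

\title{\textbf{Bribery and Margins of Victory for Thiele Rules\\
in Structured Approval Elections}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thiele rules, such as Chamberlin--Courant (CC) and proportional approval
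voting (PAV), can be evaluated in polynomial time on candidate interval (CI)
and voter interval (VI) elections. We ask whether this tractability extends to
bribery that has to preserve the structure, and we consider all Thiele rules
with nonincreasing, efficiently computable weights. For every such rule other
than approval voting, getting a given candidate elected by priced additions,
deletions, or swaps of approvals is $\np$-complete in both domains. For
additions in CI elections, unit prices suffice. The margin of victory, i.e.,
the least cost of additions after which a given committee stops winning,
behaves differently. In CI elections without empty ballots it can be computed
in polynomial time if the weights are eventually constant and, unless
$\fpt=\wone$, for no other rule. For PAV it is $\np$-hard even with unit prices
and even if only losing candidates receive approvals. In VI elections where
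each candidate has a supporter, this last variant is polynomial-time solvable
for every rule.
\end{abstract}

\section{Introduction}

We study bribery under Thiele rules in elections with one-dimensional
structure. Under a Thiele rule, a voter gives a committee $\omega_1$ points for
the first member that he or she approves, $\omega_2$ for the second one, and so
on, and the committees with the most points win. The family includes approval
voting (AV), the Chamberlin--Courant rule (CC), and proportional approval
voting (PAV); see the book of \citet{LS}.

Bribery problems, introduced by \citet{FHH}, ask for the cheapest modification
of the votes that achieves a given goal. We use the operations of \citet{FST},
who add, delete, or swap single approvals, and we consider two goals. The first
one is to get a given candidate elected; its cost measures how well this
candidate did. The second one is to make the winning committee lose; its cost
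is a margin of victory \citep{Xia} and is closely related to the robustness
radius of \citet{BFKNST}.

For CC and PAV, such problems are $\np$-hard in unrestricted elections
\citep{FST,MiSo,FGK}, but there even finding a winning committee is hard. This
obstacle disappears in the candidate interval (CI) and voter interval (VI)
domains of \citet{EL}. In the former, each voter approves an interval of
candidates; in the latter, each candidate is approved by an interval of voters.
\citet{Pet} showed that Thiele rules are polynomial-time computable on CI
elections, and the VI case was recently settled in the same way by \citet{MaSo}
and \citet{ALSV}. It is natural to ask if in these domains we can also tell how
close an election was. As is customary \citep{BBHH}, we require the structure
to survive the bribery.

\begin{example}
A clinic chooses $k$ days on which a specialist will visit, and each patient
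stays in town for an interval of days. This is a CI election. CC maximizes the
number of patients who can be seen, and PAV also values follow-up visits. The
margin of victory says by how many days, in total, the stays would have to be
prolonged before the schedule ceases to be optimal.
\end{example}

\begin{example}
A national park hires $k$ guides, each available for an interval of days. With
days as voters, this is a VI election. The park may ask how many additional
days the rejected applicants would have to offer before a different team
becomes better.
\end{example}

\citet{KBFKK} analyzed structure-preserving bribery for AV. With arbitrary
prices, they found that adding approvals is easy in both domains, that deleting
them is easy in the VI domain, and that the three other combinations of an
operation and a domain are $\np$-complete. They asked what happens for other
rules, in particular for CC. To our knowledge, this question has remained open.

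\myparagraph{Our Contribution.}
We answer it for all Thiele rules with nonincreasing weights, for the case of
priced bribery, and we classify the margin of victory under additions in CI
elections (see Table~\ref{tab}). The complexity depends on the number of
\emph{drops} of the rule, i.e., of indices $d$ with $\omega_d>\omega_{d+1}$. AV
has no drops, CC has one, and PAV has infinitely many.
\begin{enumerate}
\item If there is at least one drop, then priced constructive bribery is
$\np$-complete for each of the three operations in each of the two domains.
Five of these six results are new. Thus none of the three algorithms for AV
extends to any other Thiele rule, unless $\p=\np$. For adding approvals in CI
elections, unit prices suffice.
\item In CI elections without empty ballots, the margin of victory under
additions is polynomial-time computable, for arbitrary prices, if there are
finitely many drops. Unless $\fpt=\wone$, it is not so for any other rule, even
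with unit prices. For PAV the problem is $\np$-complete. The hardness extends
to deleting and swapping approvals, and to constructive and destructive
bribery, all with unit prices.
\item For additions, this hardness holds even if only candidates outside of the
winning committee may receive approvals. In VI elections the same problem is in
$\p$ for \emph{every} Thiele rule, provided that prices are given in unary and
each candidate has a supporter.
\end{enumerate}

\myparagraph{Why the Two Domains Differ.}
Winner determination resisted much longer for VI than for CI, so the direction
of the last separation may be unexpected. In a CI election, a committee is
improved by shifting a set of its members along the axis, and choosing this set
amounts to choosing a cut in a graph. Making some cut cheap within a budget is
a form of network interdiction, which is $\np$-hard \citep{Phi,Woo}. In a VI
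election, a committee is improved along at most two cycles in a graph, and
cycles can be found within a budget by dynamic programming.

\begin{table}
\centering\small
\begin{tabular}{llcccl}
\toprule
 & & no drops & finitely many & infinitely many & \\
 & & (AV) & (e.g., CC) & (e.g., PAV) & \\
\midrule
\multicolumn{6}{l}{\emph{Constructive bribery with prices}}\\
\textsc{AddApprovals} & VI & $\p^\dagger$ & $\np$-com. & $\np$-com. & Thm.~\ref{thm:addvi}\\
 & CI & $\p^\dagger$ & $\np$-com. & $\np$-com. & Thm.~\ref{thm:addci}\\
\textsc{DelApprovals} & VI & $\p^\dagger$ & $\np$-com. & $\np$-com. & Thm.~\ref{thm:delvi}\\
 & CI & $\np$-com.$^\dagger$ & $\np$-com. & $\np$-com. & Thm.~\ref{thm:delci}\\
\textsc{SwapApprovals} & VI & $\np$-com.$^\dagger$ & $\np$-com.$^\dagger$ & $\np$-com.$^\dagger$ & \\
 & CI & $\np$-com.$^\dagger$ & $\np$-com. & $\np$-com. & Thm.~\ref{thm:swapci}\\
\midrule
\multicolumn{6}{l}{\emph{Margin of victory}}\\
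\textsc{AddToLosers} & VI & $\p$ & $\p$ & $\p$ & Thm.~\ref{thm:marginvi}\\
 & CI & $\p$ & $\p$ & hard & Thms.~\ref{thm:marginci},~\ref{thm:hard}\\
\textsc{AddApprovals} & CI & $\p$ & $\p$ & hard & Thms.~\ref{thm:marginci},~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\caption{Overview of the results. Entries marked $\dagger$ are due to
\citet{KBFKK}. ``Hard'' means not in $\p$ unless $\fpt=\wone$, and
$\np$-complete for PAV. Our VI algorithm assumes unary prices and that each
candidate has a supporter; our CI algorithm assumes nonempty ballots.}
\label{tab}
\end{table}

\section{Preliminaries}

We let $[n]=\{1,\ldots,n\}$ and $[n]_0=[n]\cup\{0\}$. The value $\ind{P}$ is
$1$ if statement $P$ holds and $0$ otherwise.

\myparagraph{Elections and Thiele Rules.}
An election $E=(C,V)$ has a set $C$ of candidates and a collection $V$ of
voters. We identify each voter with his or her ballot, a subset of $C$. A
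committee is a subset of $C$ of a given size $k$. A \emph{Thiele rule} is a
fixed sequence $\omega$ of rationals $1=\omega_1\ge\omega_2\ge\cdots\ge0$, with
$\omega_j$ computable in time polynomial in $j$. We put
$w(u)=\omega_1+\cdots+\omega_u$. The score of a committee $W$ is
$\score(W)=\sum_{v\in V}w(|v\cap W|)$, and all committees with the highest
score are winning. The weights of AV, CC, and PAV are $(1,1,\ldots)$,
$(1,0,0,\ldots)$, and $(1,\frac12,\frac13,\ldots)$.

We write $\delta_d=\omega_d-\omega_{d+1}$ and call $d$ a \emph{drop} if
$\delta_d>0$. For a rule other than AV, $t$ always denotes its first drop, and
\[
 \beta=\omega_{t+1},\qquad \delta=1-\beta,\qquad \eta=(1+\beta)/2.
\]
For all integers $u\ge0$ we have
\begin{equation}\label{eq:tangent}
 w(u)\le u-\delta\,\ind{u>t}
 \qquad\text{and}\qquad
 w(u)\le t+\eta(u-t)-\tfrac{\delta}{2}\,\ind{u\ne t}.
\end{equation}
The first bound is an equality for $u\le t+1$, and the second one for
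$|u-t|\le1$.

\myparagraph{Structured Elections.}
A CI election comes with an order of the candidates, the \emph{axis}, in which
each ballot is an interval; $[c,c']$ denotes the interval from $c$ to $c'$. A
VI election comes with an order of the voters in which the supporters of each
candidate form an interval.

\myparagraph{Bribery Problems.}
A unit operation of type \textsc{AddApprovals}, \textsc{DelApprovals}, or
\textsc{SwapApprovals} respectively inserts, removes, or replaces one candidate
in one ballot. In $\omega$-\textsc{Op-CI-Bribery} we get a CI election, a
committee size $k$, a candidate $p$, and a budget $B$. We ask if at most $B$
operations of type \textsc{Op} can produce an election that is CI for the same
axis and in which $p$ belongs to some winning committee. In the
\emph{destructive} variant, $p$ has to belong to none. In
$\omega$-\textsc{Op-CI-Margin} we get a winning committee $W$ instead of $p$,
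and $W$ must not be winning after the bribery. Here we also consider
\textsc{AddToLosers}, i.e., additions of candidates from $C\setminus W$ only.
The VI problems are analogous.

A dollar sign, as in \textsc{\$AddApprovals}, means that each operation has its
own nonnegative integer price and that $B$ bounds the total price. We
\emph{forbid} an operation by pricing it at $B+1$.

\myparagraph{Fractional Committees.}
We extend $w$ linearly between consecutive integers. A fractional committee is
a vector $x\in[0,1]^C$ with sum $k$, and its score is
$\sum_{v\in V}w(\sum_{c\in v}x_c)$. The next lemma is not new. It is the
integrality property behind winner determination for CI \citep{Pet} and VI
elections \citep{MaSo,ALSV}. We include a proof for completeness.

\begin{lemma}\label{lem:round}
In a CI or VI election, for each fractional committee $x$ there is a committee
with at least the same score that agrees with $x$ on all its integral
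coordinates.
\end{lemma}
\begin{proof}
Call $c$ fractional if $0<x_c<1$. In the VI case, as long as there are distinct
fractional candidates $c,c'$ such that all supporters of $c$ approve $c'$, we
move mass from $c$ to $c'$ until one of them becomes integral. The score does
not decrease. Afterwards, sorting the fractional candidates by their first
supporters also sorts them by their last ones. So in both domains we can order
the fractional candidates so that each voter approves consecutive ones.

Now we use systematic sampling \citep{Mad}. We lay out half-open segments of
lengths $x_c$ in this order, draw $\xi$ uniformly from $[0,1)$, and round up
exactly the candidates whose segments meet $\xi+\mathbb{Z}$. This gives $k$
members. Each sum $\sum_{c\in v}x_c$ is rounded up or down and keeps its mean,
so the expected score is that of $x$.
\end{proof}

Hence the best score of a committee with, or without, a given candidate is the
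value of a linear program, and all our problems belong to $\np$.

\myparagraph{Computational Problems.}
We reduce from the $\np$-complete problems \textsc{3-Coloring},
\textsc{Clique}, and \textsc{RX3C} \citep{GJ,Gon}. In the last one we get $3h$
three-element subsets of $[3h]$, with each element in exactly three sets, and
we ask if some $h$ of the sets cover $[3h]$. \textsc{Clique} is $\wone$-hard
when parameterized by the clique size \citep{DF}.

\section{Adding Approvals}

Under AV, adding approvals is easy in both domains. We show that a single drop,
however small, makes it hard. The drop lets us tie the members of a committee
to each other, so that the committees containing $p$ face many long rival
committees, all of which have to be matched at once.

\subsection{Voter Interval Elections}

We start from an auxiliary problem, which we also use for deleting approvals.

\begin{definition}
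In \textsc{Grid Sums} we are given integers $R,D,K$ in unary, a set
$A_{r,c}\subseteq[K]$ for each \emph{entry} $(r,c)\in[R]\times[D]$, and a set
of \emph{links}, which are elements of $[R-1]\times[D-1]$. We ask for numbers
$s_{r,c}\in A_{r,c}$ such that each row sums to $K$ and, for each link $(r,c)$,
the first $c$ numbers in rows $r$ and $r+1$ have the same sum.
\end{definition}

\begin{lemma}
\textsc{Grid Sums} is $\np$-hard.
\end{lemma}
\begin{proof}
Take a \textsc{3-Coloring} instance with $n\ge2$ vertices. We number the
vertex--color pairs by $x\in[3n]$ and give pair $x$ the code
$\sigma(x)=19n^2x+x^2$. The sum $\sigma(x)+\sigma(y)$ determines $x+y$ and
$x^2+y^2$, so it determines $\{x,y\}$. Let $D=n+1$ and $K=n\sigma(3n)+1$. All
sets in the last column are $[K]$.

We reverse the order of the vertices by $\binom n2$ transpositions of
neighbors, so that each pair is transposed once. For each order in this
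sequence we form a row whose $c$-th set, $c\in[n]$, holds the three codes of
the $c$-th vertex. If two consecutive rows differ by transposing $u$ and $v$ in
columns $c$ and $c+1$, then we put a check row between them. It copies their
other sets and has $\{1\}$ in column $c+1$. In column $c$ it has the numbers
$a+b-1$, where $a$ and $b$ are codes of $u$ and $v$, with different colors if
$uv$ is an edge. We link the check row to both its neighbors at all indices in
$[D-1]\setminus\{c\}$.

The links say that these three rows agree outside of columns $c$ and $c+1$ and
have the same sum in these two columns. As this sum determines both codes, each
vertex has the same color in all rows and each edge is properly colored.
Conversely, a proper coloring gives a solution.
\end{proof}

For each link $(r,c)$ fix one of the following two sets of entries:
\begin{enumerate}
\item[(W)] the last $D-c$ entries of row $r$ and the first $c$ entries of row
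$r+1$;
\item[(P)] the first $c$ entries of row $r$ and the last $D-c$ entries of row
$r+1$.
\end{enumerate}
Let $\mathcal{J}$ consist of these sets and of all the rows. The equations of
\textsc{Grid Sums} say exactly that each $J\in\mathcal{J}$ sums to $K$. If
entry $i$ lies in $\mu_i\ge1$ members of $\mathcal{J}$, then we define
\begin{equation}\label{eq:prices}
 \pi_i(s)=\mu_i s-\ind{s\in A_i}\quad\text{for } s\in[K]_0,
 \qquad\text{and}\qquad B=|\mathcal{J}|K-RD.
\end{equation}
Each $\pi_i$ is nondecreasing and $\pi_i(0)=0$. We may assume that $K\ge D$, so
$B\ge0$.

\begin{lemma}\label{lem:prices}
Numbers $s_i\in[K]_0$ solve the \textsc{Grid Sums} instance if and only if
$\sum_i\pi_i(s_i)\le B$ and $\sum_{i\in J}s_i\ge K$ for all $J\in\mathcal{J}$.
\end{lemma}
\begin{proof}
We have $\sum_i\pi_i(s_i)-B=
\sum_{J\in\mathcal{J}}(\sum_{i\in J}s_i-K)+\sum_i\ind{s_i\notin A_i}$.
\end{proof}

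Next we describe the elections that we use. Fix an integer
$g>4(RD+1)K/\delta$, of polynomial size, such that $g/\eta$ is an integer. In a
\emph{piece election}, the voters are split into \emph{pieces} of consecutive
voters with equal ballots. A piece is either \emph{loose} and has $g$ voters,
or \emph{tight} and has $g/\eta$ voters. There are $t-1$ \emph{universal}
candidates, approved by everybody. Each other candidate is approved by (or
\emph{covers}) exactly $\ell$ consecutive pieces, for a common $\ell$ smaller
than the number of pieces. A committee is a \emph{tiling} if it contains all
universal candidates and its other members cover each tight piece exactly once
and each loose piece at most once.

\begin{lemma}\label{lem:tiling}
Suppose that a piece election has a tiling. Then all tilings have the same
score, and after adding or deleting at most $(RD+1)K$ approvals each winning
committee is one of them.
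\end{lemma}
\begin{proof}
We apply the first bound in~\eqref{eq:tangent} to the voters in loose pieces
and the second one to those in tight pieces. In each piece the coefficients of
$u$ sum to $g$. So a committee scores at most a constant plus $g$ times the
number of pairs formed by a member and a piece that it covers, and tilings
attain this bound. The number of pairs is the same for all committees that
contain the universal candidates, and is smaller for the remaining ones. If a
committee contains the universal candidates but is not a tiling, then all
voters in some piece fall short of the bound by at least $\delta/2$. Hence
tilings lead by at least $\delta g/2>2(RD+1)K$. One approval changes each score
by at most $1$.
\end{proof}

\begin{theorem}\label{thm:addvi}
For every Thiele rule $\omega$ other than AV,
$\omega$-\textsc{\$AddApprovals-VI-Bribery} is $\np$-complete.
\end{theorem}
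\begin{proof}
We reduce from \textsc{Grid Sums}, using sets of type (W). We number the
entries $1,\ldots,RD$ row by row, so each $J\in\mathcal{J}$ consists of $D$
consecutive entries. Let $\ell=2D$ and $M=2RD$. We form a piece election with
voter order
\[
 P\;\;T_0\;\;G_1\;\;T_1\;\;G_2\;\cdots\;G_M\;\;T_M.
\]
Here $P$ consists of $\ell$ loose pieces, each \emph{territory} $T_j$ consists
of $\ell$ tight pieces, and each \emph{gap} $G_j$ is one loose piece. Besides
the universal candidates, we have the following ones:
\begin{enumerate}
\item Candidate $p$ covers $P$.
\item Each territory is covered by its own \emph{incumbent}.
\item For each $J=\{i,\ldots,i+D-1\}\in\mathcal{J}$ there is a \emph{chain} of
$\ell$ \emph{challengers}. With $j=2i-1$, the challenger with index
$e\in[\ell]$ covers the last $e-1$ pieces of $T_{j+e-2}$, the gap $G_{j+e-1}$,
and the first $\ell-e$ pieces of $T_{j+e-1}$.
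\end{enumerate}
The committee size is $k=(t-1)+(M+2)$.

Suppose that a tiling contains a challenger with index $e<\ell$. The last $e$
pieces of the territory after its gap must be covered by a challenger at the
next gap, and at most one such challenger is elected. So that one has index
$e+1$ and belongs to the same chain. The argument for $e>1$ is symmetric, so
tilings use whole chains only. A chain replaces $\ell-1$ incumbents with $\ell$
challengers. Given the committee size, the tilings are $W_0$, which has $p$ and
all the incumbents, and, for each $J\in\mathcal{J}$, a committee $W_J$, which
has the chain of $J$ and does not have $p$.

To finish the construction, we remove $p$ from the first $K$ ballots. Then
$W_0$ trails each $W_J$ by $K$ points. For each entry $i$, we allow adding the
incumbent of $T_{2i-1}$ to the first $K$ ballots of $G_{2i}$, where the $s$-th
addition costs $\pi_i(s)-\pi_i(s-1)$. All other additions are forbidden, and
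the budget is as in~\eqref{eq:prices}.

By the VI property, a bribery extends the incumbent of $T_{2i-1}$ by some
$s_i\in[K]_0$ voters, at price $\pi_i(s_i)$. By Lemma~\ref{lem:tiling}, only
$W_0$ and the committees $W_J$ can win. If $i\in J$, then $W_J$ does not
contain this incumbent. If $i\notin J$, then $W_J$ contains it and has no
challenger at $G_{2i}$, so it gains $s_i$ points, just like $W_0$. Thus
\[
 \score(W_0)-\score(W_J)=\sum_{i\in J}s_i-K,
\]
and Lemma~\ref{lem:prices} completes the proof.
\end{proof}

\subsection{Candidate Interval Elections}

In CI elections we use the drop to force one member into each of $k$ parts of
the axis. Given an integer $B\ge1$, a \emph{block} consists of a \emph{real}
candidate with $B$ dummy candidates on each side. In a \emph{framed} election,
the axis is split into $k$ intervals called \emph{cells}. A cell is either a
\emph{slot}, whose contents depend on the reduction, or an \emph{anchor cell},
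which is a single block whose real candidate is called an \emph{anchor}. Each
slot is directly preceded by at least $t-1$ anchor cells. For an integer $F$,
the election includes the following \emph{frame voters}:
\begin{enumerate}
\item For each anchor cell, $4F$ voters approve the anchor and the $B$ dummies
to its left, and $4F$ voters approve the anchor and the $B$ dummies to its
right.
\item For each slot, $5F$ voters approve the slot, and $F$ voters approve the
slot and the $t-1$ preceding cells.
\end{enumerate}
A committee is \emph{regular} if it consists of all the anchors and of one
candidate from each slot. If the election has $\nu$ other voters, then we take
$F=\lceil k(\nu+2B)/\delta\rceil+1$.

\begin{lemma}\label{lem:frame}
The frame voters give the same score to all regular committees. After changing
at most $B$ ballots, each regular committee beats each irregular one.
\end{lemma}
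\begin{proof}
From the frame voters, an anchor has at least $8F$ approvals, a candidate in a
slot has exactly $6F$, and any other candidate has at most $5F$. So the total
number of such approvals is maximized by the committees that consist of all the
anchors and of candidates from slots, and all other committees have at least
$F$ fewer. In a regular committee each frame voter approves at most $t$
members, so these voters' score equals this maximum. If a maximizer is
irregular, then it has two members in some slot, and $F$ voters approve more
than $t$ members. By~\eqref{eq:tangent}, each irregular committee gets at least
$\delta F>k(\nu+2B)$ points fewer from the frame voters. Each voter contributes
between $0$ and $k$ points, so the claim follows.
\end{proof}

With unit prices we cannot make several approvals cheaper when bought together.
Instead, in each slot we let $p$'s committee choose between a candidate $a_i$,
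who is out of the briber's reach, and a slightly weaker candidate $b_i$, who is
not. Switching to $b_i$ works as a fixed charge.

\begin{theorem}\label{thm:addci}
For every Thiele rule $\omega$ other than AV,
$\omega$-\textsc{AddApprovals-CI-Bribery} is $\np$-complete.
\end{theorem}
\begin{proof}
We reduce from \textsc{RX3C}. Let $U=6h$ and $N=3h$. Whenever a set contains
element $j$, we also put $U+1-j$ in it. This gives sets
$S_1,\ldots,S_N\subseteq[U]$, each with six elements that sum to $3(U+1)$. We
ask if some $h$ of them partition $[U]$. Note that the elements of any $h$
sets, counted with multiplicity, sum to $U(U+1)/2$. We put
\[
 \rho=\lceil1/\delta\rceil,\quad L=\rho U^2,\quad
 B=\rho\sum_{j=1}^U(L+j-1),\quad T=B+1,\quad H=2B+1.
\]
The budget is $B$, and we have $B<(\rho U+1)L$.

We form a framed election with $N+1$ slots, each preceded by exactly $t-1$
anchor cells. Writing $\diamond$ for dummies, the $i$-th slot is
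\[
 \overbrace{\diamond\cdots\diamond}^{B}\;a_i\;
 \overbrace{\diamond\cdots\diamond}^{B}\;b_i\;
 \overbrace{\diamond\cdots\diamond}^{L-1}\;c_{i,1}\,c_{i,2}\cdots c_{i,T}.
\]
We let $p=a_{N+1}$ and $c_{i,0}=b_i$. Candidates $a_i$ and $b_i$ have
\emph{level} $0$, and $c_{i,j}$ has level $j$. For $j\in[T]$, \emph{track} $j$
is the regular committee that uses level $j$ in all the slots. Let $A$ be the
initial score of the regular committee that uses all the candidates $a_i$.
Besides the frame voters, we have four groups:
\begin{enumerate}
\item For each $i\in[N+1]$, there are $H+1$ voters with ballot $\{a_i\}$ and
$H$ voters with ballot $\{b_i\}$.
\item For each $i\in[N]$ and $j\in S_i$, there are $\rho$ \emph{switch voters}
with ballot $\{c_{i,j}\}$.
\item For each $j\in[T]$, there are as many \emph{tuning voters} with ballot
$\{c_{N+1,j}\}$ as needed for track $j$ to have score $A+\rho\min(j,U)-h$.
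\item For each $j\in[T]$ and $i\in[N]$, there are $G$ \emph{coupling voters}
with ballot $[c_{i,j},c_{i+1,j-1}]$. For each $j\in[T]$, there are also
$\eta G$ voters with ballot $[a_1,c_{1,j-1}]$ and $\eta G$ voters with ballot
$[c_{N+1,j},c_{N+1,T}]$.
\end{enumerate}
We choose $G$ so that $\eta G$ is an integer and $\delta G/2$ exceeds $2B$ plus
the number of voters in groups 1--3. We show below that group 4 gives the same
score to all committees that stay on one level. Hence the number of tuning
voters for $j$ is $(N+1)(H+1)+\rho\min(j,U)-h-3\rho\,\ind{j\le U}$, which is
positive.

\step{Which committees can win.}
A bribery changes at most $B$ ballots and changes the score of each regular
committee by at most $B$. By Lemma~\ref{lem:frame}, only regular committees can
win. Initially, each voter who approves a dummy in slot $i$ also approves
$b_i$, and $H>2B$ voters approve only $b_i$. So no winning committee contains a
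dummy.

Consider a regular committee without dummies. Fix $j\in[T]$, and let $y_i$
indicate that the member in slot $i$ has level at least $j$. A coupling voter
for $i$ and $j$ approves $t+y_i-y_{i+1}$ members. By~\eqref{eq:tangent}, the
voters from group 4 with this $j$ contribute
\begin{multline*}
 G\sum_{i=1}^N\Bigl(t+\eta(y_i-y_{i+1})-\tfrac\delta2|y_i-y_{i+1}|\Bigr)
 +\eta G(1-y_1)+\eta G y_{N+1}\\
 =G(Nt+\eta)-\frac{\delta G}{2}\sum_{i=1}^N|y_i-y_{i+1}|.
\end{multline*}
By the choice of $G$, each winning committee is a track or uses level $0$ only.

\step{From a partition to a bribery.}
For each $S_i$ in the partition, we extend the ballots of all its switch voters
to $b_i$. A voter with ballot $\{c_{i,j}\}$ needs $L+j-1$ additions, so the
cost is $B$. The best committee on level $0$ uses $b_i$ in these $h$ slots and
$a_i$ elsewhere. It contains $p$ and has score $A+\rho U-h$. Track $j$ gains
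$\rho\max(0,U-j)$ points and ends up with the same score. So $p$ belongs to a
winning committee.

\step{From a bribery to a partition.}
Suppose that after some bribery a committee $W$ with $p\in W$ wins. It uses
level $0$ only. Let $I=\{i: b_i\in W\}\subseteq[N]$. Initially, $W$ has score
$A-|I|$.

Because of the dummies, no ballot can be extended to an anchor or to some $a_i$
within the budget. Since $T>B$, a ballot can be extended to $b_i$ only if it
starts at some $c_{i,j}$ with $j\ge1$, and this costs at least $L$. So at most
$\rho U$ voters get a new member of $W$, and each gets only one. Such a voter
is either one of the $6\rho|I|$ switch voters in the slots from $I$, and adds
$1$ to the score of $W$, or a coupling voter, who already approves $t$ members
and adds $\beta$. Therefore
\[
 \score(W)\le A-|I|+\beta\rho U+6\rho\delta\min(|I|,h).
\]
As $6\rho\delta>1$, the right-hand side has its unique maximum, $A+\rho U-h$,
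at $|I|=h$. Track $U$ has at least this score. It follows that $|I|=h$, that
all switch voters in the slots from $I$ are extended to $b_i$, and that
$\score(W)=A+\rho U-h$.

Let $r_j$ be the number of pairs $(i,j')$ with $i\in I$, $j'\in S_i$, and
$j'>j$. Track $j$ gains at least $\rho r_j$ points, so $r_j\le U-j$ for all
$j\in[U]$. Also, $r_0=U$. The sum $r_0+\cdots+r_U$ is the sum of the elements
of the chosen sets, i.e., $U(U+1)/2$. So $r_j=U-j$ for all $j\in[U]_0$, and
each element of $[U]$ is covered exactly once.
\end{proof}

\section{Deleting Approvals}

Under AV, deletions in a VI election are easy because each rival of $p$ can be
handled separately. Under any other rule we can make the rival committees
correspond to paths in a grid, so that weakening one candidate affects many of
them.

\begin{theorem}\label{thm:delvi}
For every Thiele rule $\omega$ other than AV,
$\omega$-\textsc{\$DelApprovals-VI-Bribery} is $\np$-complete.
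\end{theorem}
\begin{proof}
We reduce from \textsc{Grid Sums}, using sets of type (P). We form a piece
election with voter order
\[
 Z_0\;\;Y_1\;\;Z_1\;\;Y_2\;\cdots\;Y_D\;\;Z_D.
\]
Each $Y_c$ is one tight piece and each $Z_c$ consists of $R$ pieces. The $r$-th
piece of $Z_c$ is loose if $c\in\{0,D\}$ or $(r-1,c)$ is a link, and is tight
otherwise. Besides the universal candidates, for each $r\in[R]_0$ and $c\in[D]$
we have a candidate $(r,c)$, who covers the last $R-r$ pieces of $Z_{c-1}$, the
piece $Y_c$, and the first $r$ pieces of $Z_c$. Thus $\ell=R+1$. We let
$k=(t-1)+D$ and $p=(0,1)$.

A tiling contains exactly one candidate $(r_c,c)$ for each $c\in[D]$. For
$c<D$, the pieces of $Z_c$ are covered correctly if and only if
$r_c\le r_{c+1}$ and $(r,c)$ is a link for all $r_c\le r<r_{c+1}$. No link
starts in row $0$. So one tiling, $W_0$, uses row $0$ only, and the others are
\emph{paths} through rows $1,\ldots,R$ that change rows only along links. In
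particular, each $J\in\mathcal{J}$ is a path.

We remove $p$ from the first $K$ ballots, so $W_0$ trails each path by $K$
points. For each entry $i=(r,c)$, we allow deleting the last $K$ approvals of
candidate $(r,c)$, where the $s$-th one from the end costs
$\pi_i(s)-\pi_i(s-1)$. All other deletions are forbidden, and the budget is as
in~\eqref{eq:prices}.

By the VI property, a bribery deletes the last $s_i\in[K]_0$ approvals of
candidate $i$, at price $\pi_i(s_i)$. This costs each tiling that contains $i$
exactly $s_i$ points. By Lemma~\ref{lem:tiling}, the bribery succeeds if and
only if the numbers $s_i$ sum to at least $K$ on each path. If this holds
within the budget, then these numbers are a solution by
Lemma~\ref{lem:prices}. Conversely, a solution fits in the budget, and it sums
to exactly $K$ on each path because prefix sums agree along links.
\end{proof}

For CI elections we reuse the tracks from the previous section. Now the fixed
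charge is paid when the briber starts weakening $b_i$.

\begin{theorem}\label{thm:delci}
For every Thiele rule $\omega$ other than AV,
$\omega$-\textsc{\$DelApprovals-CI-Bribery} is $\np$-complete.
\end{theorem}
\begin{proof}
We take the construction from Theorem~\ref{thm:addci} with $\rho=1$. We keep
$B$ as its parameter, but the budget is $U$. We make three changes:
\begin{enumerate}
\item There are $H+5$ voters with ballot $\{a_i\}$.
\item The switch voter for $i$ and $j\in S_i$ has ballot $[b_i,c_{i,T}]$.
Deleting $b_i$ from it costs $1$, and deleting each further candidate up to and
including $c_{i,j}$ is free. All other deletions in the election are forbidden.
\item $A$ is the initial score of the regular committee that uses
$b_1,\ldots,b_N$ and $p$. The tuning voters give track $j$ the score
$A-h+\max(0,U-j+1)$.
\end{enumerate}
As $c_{i,T}$ cannot be deleted, each bribed voter loses $b_i$. So at most
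$U\le B$ ballots change, each within one slot. As before, each winning
committee is a track or uses level $0$ only.

Suppose that the bribed voters come from $\tau$ slots. In each slot $i\le N$,
candidate $b_i$ initially leads $a_i$ by one point. So the best score on level
$0$ becomes $A-\tau$, and it is achieved with $p$. Let $r_j$ be the number of
bribed voters whose element is at least $j$. Track $j$ loses at most $r_j$
points, and exactly $r_j$ if we perform all the free deletions. Thus a set of
bribed voters suffices if and only if
\[
 r_j\ge\max(0,U-j+1)+\tau-h\qquad\text{for all }j\in[T].
\]
This holds if we bribe the voters of the sets in a partition. Conversely, for
$j=1$ the condition gives $5h+\tau\le r_1\le6\min(\tau,h)$. So $\tau=h$ and all
six voters are bribed in each of these slots. Then $r_j\ge U-j+1$ for all
$j\in[U]$, while $r_1+\cdots+r_U=U(U+1)/2$. All these inequalities are
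equalities, so the $h$ sets partition $[U]$.
\end{proof}

\section{Swapping Approvals}

\citet{KBFKK} showed that priced swap bribery in VI elections is $\np$-complete
for AV with $k=1$. All Thiele rules coincide for $k=1$, so only the CI case
remains.

\begin{theorem}\label{thm:swapci}
For every Thiele rule $\omega$ other than AV,
$\omega$-\textsc{\$SwapApprovals-CI-Bribery} is $\np$-complete.
\end{theorem}
\begin{proof}
Again we take the construction from Theorem~\ref{thm:addci} with $\rho=1$ and
with budget $U$. Now the tuning voters give track $j$ the score
$A+5h+\ind{j\le U}$. A switch voter with ballot $\{c_{i,j}\}$ can move this
approval to $b_i$ at price $1$, and all other swaps are forbidden. As before,
each winning committee is a track or uses level $0$ only.

If we bribe the voters of the sets in a partition, then all the tracks, and the
best committee on level $0$, have score $A+5h$. The latter contains $p$.
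Conversely, a committee on level $0$ that contains $p$ and uses $b_i$ for
$i\in I$ has score at most $A-|I|+6\min(|I|,h)$. To match track $U+1$, we need
$|I|=h$, and the whole budget must go to the switch voters in these slots. Then
the score is $A+5h$, so each track $j\le U$ has to lose a point. Hence the sets
$S_i$, $i\in I$, cover $[U]$.
\end{proof}

\section{Margin of Victory}

In the preceding proofs, one committee had to withstand all the others. To make
a given committee lose, we only need to find one that beats it, and this turns
out to be easier.

\subsection{Voter Interval Elections}

If only losers receive approvals, then the value that each voter assigns to
gaining or losing a member of the winning committee does not depend on the
bribery. We can then search for the bribery and for the improvement at the same
time. By Lemma~\ref{lem:round}, it suffices to find an arbitrarily small
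fractional improvement.

\begin{theorem}\label{thm:marginvi}
For every Thiele rule $\omega$, $\omega$-\textsc{\$AddToLosers-VI-Margin} is in
$\p$, provided that the prices are given in unary and each candidate is
approved by at least one voter.
\end{theorem}
\begin{proof}
Let $v_1,\ldots,v_n$ be the voters in the VI order, let $W$ be the given
committee, and let $u_i=|v_i\cap W|$. We may assume that $B$ is at most the sum
of all prices. We write $(l,r]$ for the set $\{v_{l+1},\ldots,v_r\}$, and we
let $(l_c,r_c]$ be the supporters of candidate $c$. We form a multidigraph with
nodes $0,\ldots,n$. Each arc has a \emph{charge}, a \emph{cost}, and a
\emph{value}, which are zero unless stated otherwise:
\begin{enumerate}
\item For each $c\notin W$ and each $(l,r]\supseteq(l_c,r_c]$, there is an arc
$l\to r$ with charge $1$. Its cost is the price of extending the support of $c$
to $(l,r]$.
\item For each $c\in W$, there is an arc $r_c\to l_c$ with charge $-1$.
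\item For each $i\in[n]$, there is a \emph{gain arc} $i\to i-1$ with value
$\omega_{u_i+1}$. If $u_i\ge1$, there is also a \emph{loss arc} $i-1\to i$ with
value $-\omega_{u_i}$.
\end{enumerate}
Let $M(s,b)$ be the highest value of a closed walk with at most $n+1$ arcs,
total charge $s$, and cost at most $b$ (or $-\infty$ if there is none). We
compute these numbers in polynomial time, by dynamic programming over the first
node, the current node, the length, the charge, and the cost of a walk. We
accept if and only if $M(0,B)>0$ or
\begin{equation}\label{eq:two}
 s'M(s,b)+s\,M(-s',B-b)>0
 \quad\text{for some }s,s'\in[n+1]\text{ and }b\in[B]_0.
\end{equation}

Suppose that after some bribery of cost at most $B$ a committee $W'$ beats $W$,
and that $v_i$ then approves $u_i+e_i$ of its members. We take the arcs of the
candidates in $W\setminus W'$, and the arcs of those in $W'\setminus W$ for
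their final supports. For each $i$, we add $e_i$ copies of the gain arc if
$e_i>0$, and $-e_i$ copies of the loss arc if $e_i<0$. For each $i$, equally
many of these arcs pass between $i-1$ and $i$ in each direction, so they
decompose into simple cycles $X_1,\ldots,X_q$. The total charge is $0$ and the
total cost is at most $B$. By concavity of $w$, the total value is at least
$\score(W')-\score(W)>0$.

Consider the cone of vectors $\alpha\in\mathbb{R}^q_{\ge0}$ for which
$\sum_j\alpha_jX_j$ has charge $0$. It is defined by one equation, so it is
generated by vectors with at most two nonzero coordinates. It contains the
all-ones vector, which has positive value, so some generator has positive
value. This gives a cycle of charge $0$ and positive value, or two cycles that
witness~\eqref{eq:two}. So we accept.

Conversely, suppose that we accept. Then we have one or two closed walks, of
total cost at most $B$, with a positive combination $f$ that is a circulation
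of charge $0$ and positive value. We extend the support of each $c\notin W$ to
the union of its original support and all the intervals that the walks use for
$c$. These intervals contain the nonempty set $(l_c,r_c]$, so the union is an
interval. This bribery costs at most $B$.

Let $f_c$ be the total flow on the arcs of candidate $c$, and let $f_i^+$ and
$f_i^-$ be the flows on the $i$-th gain and loss arcs. For small
$\varepsilon>0$, put $x_c=\varepsilon f_c$ for $c\notin W$ and
$x_c=1-\varepsilon f_c$ for $c\in W$. As the charge is $0$, $x$ is a fractional
committee. By flow conservation between $i-1$ and $i$, in the bribed election
$\sum_{c\in v_i}x_c\ge u_i+\varepsilon(f_i^+-f_i^-)$. Since $w$ is
nondecreasing and $\omega_{u_i}\ge\omega_{u_i+1}$, voter $v_i$ gives $x$ at
least
\[
 w(u_i)+\varepsilon\bigl(f_i^+\omega_{u_i+1}-f_i^-\omega_{u_i}\bigr)
\]
points (the last term is absent if $u_i=0$). Summing over the voters, $x$ beats
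$W$. By Lemma~\ref{lem:round}, so does some committee.
\end{proof}

\subsection{Candidate Interval Elections}

If a rule has finitely many drops, then a voter who approves many members has a
linear score function. The two ends of his or her ballot can be treated
separately, and the problem becomes local.

\begin{theorem}\label{thm:marginci}
For every Thiele rule $\omega$ with finitely many drops,
$\omega$-\textsc{\$AddApprovals-CI-Margin} and
$\omega$-\textsc{\$AddToLosers-CI-Margin} are in $\p$, provided that no ballot
is empty.
\end{theorem}
\begin{proof}
The second problem is a special case of the first one. Let $\tau$ be the last
drop, or $0$ for AV. We number the candidates $1,\ldots,m$ along the axis and
write ballots as $(a,b]$, for \emph{positions} $a,b\in[m]_0$. We describe a
committee $W'$ by the function
$\zeta(j)=|W'\cap[j]|-|W\cap[j]|$ on the positions. A ballot $(a,b]$ with $u$
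members of $W$ gives $W'$ the \emph{advantage}
$w(u+\zeta(b)-\zeta(a))-w(u)$ over $W$.

\step{Simple improvements.}
We first use a standard argument from discrete convexity \citep{Mur}. The
function $\zeta$ is the sum of the functions $\ind{\zeta\ge j}$ and
$-\ind{\zeta\le-j}$ over all $j\ge1$. Each summand describes a committee,
because it vanishes at $0$ and $m$ and each of its increments is zero or equals
that of $\zeta$. For a ballot $(a,b]$, the differences of the summands between
$b$ and $a$ never have opposite signs. So, by concavity, the advantage for
$\zeta$ is at most the sum of the advantages for the summands. Hence, if some
committee beats $W$ in a CI election, then so does one whose $\zeta$ takes
values in $\{0,1\}$ or in $\{-1,0\}$. The cases are symmetric under reversing
the axis, so we consider the first one.

Such a function is given by \emph{breakpoints} $e_1<\cdots<e_{2r}$, where the
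odd-numbered ones lie outside of $W$ and enter the committee, and the
even-numbered ones lie in $W$ and leave it. Let $e_0=0$ and $e_{2r+1}=m+1$. The
$i$-th \emph{run} consists of positions $e_i,\ldots,e_{i+1}-1$, and $\zeta$
equals $i\bmod2$ on it.

\step{Useful extensions.}
Suppose that a ballot $(a,b]$ is extended to $(a',b']$. If
$\zeta(b')-\zeta(a')=-1$ and one of the ends has left its original run, then we
can move this end back so that the difference becomes $0$. If the difference is
nonnegative, then we can move each end back to the position closest to its
original one that has the same value of $\zeta$. Neither change increases the
price or decreases the advantage. So we may assume that each end stays in its
run or moves to the first position beyond it.

\step{Dynamic programming.}
Call a ballot \emph{long} if it initially contains more than $\tau$ members of
$W$. Its advantage is $\omega_{\tau+1}(\zeta(b')-\zeta(a'))$, and its price is
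the sum of the prices for the two ends. We treat each end of a long ballot as a
separate \emph{item}. Every other ballot forms one item; it contains at most
$2\tau+1$ breakpoints. We assign each item to the run that contains its right
(or only) end. The options for an item assigned to run $i$, together with their
prices and advantages, depend only on the parity of $i$ and on those of
$e_{i-2\tau-1},\ldots,e_{i+1}$ that exist.

We choose the breakpoints from left to right. A state records the parity of
their number, the last $2\tau+3$ of them, and the total advantage so far, and
for each state we store the least price. Whenever a run is closed, we process
its items one by one, trying all their options. For $n$ voters, the total
advantage lies in $[-2n,2n]$ and is a multiple of a fixed rational number, so
there are polynomially many states. We accept if we can reach $m+1$ after an
even number of breakpoints, with positive advantage and price at most $B$.
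\end{proof}

With infinitely many drops, voters can couple members that are far apart. We
use this to encode an arbitrary graph. The couplings can only express
submodular functions, where a function $\psi$ of two integer arguments is
\emph{submodular} if all the numbers
\[
 \mu_{a,b}=\psi(a-1,b)+\psi(a,b-1)-\psi(a,b)-\psi(a-1,b-1)
\]
are nonnegative. However, the budget lets us fix the sum of the arguments, and
under this constraint we can make other functions submodular by subtracting the
square of the sum.

\begin{theorem}\label{thm:hard}
Let $\omega$ be a Thiele rule with infinitely many drops, and let \textsc{Op}
be \textsc{AddApprovals}, \textsc{DelApprovals}, or \textsc{SwapApprovals}.
Unless $\fpt=\wone$, none of the following problems is in $\p$, even without
empty ballots: $\omega$-\textsc{Op-CI-Margin},
$\omega$-\textsc{AddToLosers-CI-Margin}, $\omega$-\textsc{Op-CI-Bribery}, and
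the destructive variant of the latter. If $\delta_d\ge d^{-c}$ for some
constant $c$ and all large $d$, as for PAV, then they are $\np$-complete.
\end{theorem}
\begin{proof}
All weights of $\omega$ are positive, so $0<\beta<1$. We put $\gamma=0$ for
additions and $\gamma=\beta$ for deletions and swaps. We are given a graph with
vertex set $[n]_0$, $n\ge1$, and we ask for a clique of size $h\ge2$.

\step{The objective.}
Let $q=2h$, $S=hn$, and $\theta=S+1$. For $x\in([n]_0)^q$, let
$|x|=x_1+\cdots+x_q$, and let $\viol(x)$ count the pairs $i<j\le h$ for which
$x_ix_j$ is not an edge. Call $x$ \emph{good} if $\viol(x)=0$ and $|x|=S$. A
good vector exists exactly if the graph has the clique, as we can put
$x_{h+i}=n-x_i$. Define
\[
 f(x)=\theta(|x|+S)-(|x|-S)^2+\viol(x)-\tfrac12.
\]
With $\Delta=\bigl||x|-S\bigr|\le S$, we have
\begin{equation}\label{eq:good}
 f(x)-2\theta\min(|x|,S)=\Delta(\theta-\Delta)+\viol(x)-\tfrac12.
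\end{equation}
This equals $-\frac12$ if $x$ is good and is at least $\frac12$ otherwise. In
particular, $f(x)\ge\frac12$ for all $x$. Further, $f$ is a sum of terms that
depend on one variable each and, for all $i<j$, of a \emph{pair term}, equal to
$-2x_ix_j$ plus a $\{0,1\}$-valued function of $x_i$ and $x_j$. The pair terms
are submodular.

\step{The slots.}
We choose drops $t<d_0<\cdots<d_q$ such that the numbers $d_i$ and $d_i+d_j$,
$i\le j$, are pairwise more than $t$ apart. We can do so greedily: the next
drop has to exceed the previous one by more than $t$ and has to avoid $O(tq^3)$
values. Let $D$ be the first drop above $2d_q+t$. We form a framed election
with $k=(n+1)D$ cells. Each slot has a set of \emph{values}, and consists of
one block per value, in increasing order. The slots are as follows:
\begin{enumerate}
\item Cell $D+d_0$ is the \emph{master slot}, with values $\{0,1\}$.
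\item For $i\in[q]$ and $r\in[n]$, cell $rD+d_i$ is a \emph{variable slot},
with values $[n]_0$, and cell $rD+2d_i$ is a \emph{prize slot}, with values
$\{0,1\}$.
\item For $0\le i<j\le q$, cell $D+d_i+d_j$ is a slot with the same values as
cell $D+d_i$.
\end{enumerate}
All other cells are anchor cells, so each slot has at least $t$ of them
directly on each side. An \emph{assignment} $z$ gives each slot $s$ a value
$z_s$, and $W_z$ is the regular committee that uses the corresponding real
candidates. We write $z_*$ for the value of the master slot, and $W$ for the
committee of the all-zero assignment.

Let $\pen(z)$ be the sum of the following terms, over all indices for which the
slots exist:
\begin{gather*}
 |z_{rD+d_i}-z_{(r+1)D+d_i}|,\qquad
 \bigl|z_{rD+2d_i}-\ind{z_{rD+d_i}\ge r}\bigr|,\\
 |z_{D+d_i+d_j}-z_{D+d_i}|\ \ (i<j),\qquad
 (1-z_{D+d_0+d_j})\,\ind{z_{D+d_j}\ge1}\ \ (j\ge1).
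\end{gather*}
We call $z$ \emph{consistent} if $\pen(z)=0$. Nonzero consistent assignments
have $z_*=1$, and they correspond one-to-one to the vectors $x$, via
$x_i=z_{D+d_i}$. In such an assignment, exactly $|x|$ prize slots have value
$1$.

Let $\tilde f(z)$ be obtained from $f$ by evaluating the terms in one variable
$x_i$ on $z_{D+d_i}$, and the pair term for $i<j$ on $z_{D+d_i+d_j}$ and
$z_{D+d_j}$. Define
\[
 \varphi(z)=\tilde f(z)-(1-z_*)f(0)+\Gamma\pen(z),
\]
where $\Gamma$ is a polynomially bounded integer such that
$\varphi(z)\ge2\theta S/\delta+1$ for all inconsistent $z$. Then
$\varphi(0)=0$, and $\varphi(z)=f(x)$ for nonzero consistent $z$. Each term of
$\varphi$ that depends on two slots is submodular, and the distance between
these slots is a drop. Such a term has the usual expansion
\[
 \psi(y,y')=\psi(y,0)+\psi(0,y')-\psi(0,0)
 -\sum_{a,b\ge1}\mu_{a,b}\,\ind{y\ge a}\,\ind{y'\ge b}.
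\]
So $-\varphi$ is a sum of terms that depend on one slot each and of
\emph{products} $\mu\,\ind{z_s\ge a}\,\ind{z_{s+d}\ge b}$, where $\mu\ge0$ and
$d$ is a drop. Let $N_0$ be the number of these products plus the number of
slots.

\step{The voters.}
We put $Q=\lceil16\theta N_0/\delta\rceil$ and
$\Lambda=(1-\gamma)Q/(2\theta)$, so $\Lambda\ge8N_0$. The budget, which also
determines the size of the blocks, is $B=QS$. Besides the frame voters, we have
four groups:
\begin{enumerate}
\item Each prize slot has $Q$ \emph{prize voters}. For additions, they approve
the $B$ dummies to the right of the real candidate with value $1$. For
deletions and swaps, they approve the real candidate with value $0$ and the $B$
dummies to its left.
\item For each product, $\lfloor\Lambda\mu/\delta_d\rfloor$ voters approve all
the blocks from that of value $a$ in slot $s$ to that of value $b-1$ in slot
$s+d$. With $y=\ind{z_s\ge a}$ and $y'=\ind{z_{s+d}\ge b}$, each of them gives
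$W_z$ the score
\[
 w(d+y-y')=w(d)+\omega_{d+1}y-\omega_dy'+\delta_d\,yy'.
\]
Up to terms that depend on one slot, these voters contribute $\Lambda$ times
the product, with an error of at most $1$.
\item For each block in a slot, some voters approve exactly this block. Up to
an additive constant and an error of at most $1$, such voters realize any
function of the value of a slot. We choose their numbers so that groups 1--3
together give $W_z$ a constant minus $\Lambda\varphi(z)+\gamma Bz_*$, with an
error of at most $N_0$.
\item For each real candidate $c$ in a slot $s$, there are $H$ \emph{guards}
who approve everything from the beginning of cell $s-t$ to $c$, and $H$ guards
who approve everything from $c$ to the end of cell $s+t$. Here $\beta H$
exceeds $2B$ plus $k$ times the number of voters in groups 1--3.
\end{enumerate}
In a regular committee, a guard approves $t$ anchors and gives $\beta$ further
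points if he or she approves the member in the slot. If a slot has $j$ values,
then each of its real candidates is approved by $(j+1)H$ guards and each of its
dummies by $jH$ guards. Together with Lemma~\ref{lem:frame}, this shows that
$W$ beats each committee that is not of the form $W_z$, before and after any
bribery. It also shows that before the bribery
\begin{equation}\label{eq:deficit}
 \bigl|\score(W)-\score(W_z)-\Lambda\varphi(z)-\gamma Bz_*\bigr|
 \le2N_0\le\Lambda/4.
\end{equation}
As $\varphi(z)\ge\frac12$ for $z\ne0$, $W$ is the unique winning committee.

\step{The effect of a bribery.}
In the instances for deletions and swaps, all ballots have more than $B$
candidates. So for each type of operation, each end of each ballot moves by at
most $B$ positions. Such a move changes the set of approved real candidates in
three cases only:
\begin{enumerate}
\item A frame voter of an anchor cell loses the anchor. This affects all the
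committees $W_z$ equally.
\item A guard loses the real candidate at the end of the ballot. This is
impossible for additions, and otherwise increases $\score(W_z)-\score(W)$ by at
most $\beta$.
\item A prize voter gains the candidate with value $1$ (for additions) or loses
the one with value $0$ (for deletions and swaps). One operation suffices. This
increases $\score(W_z)-\score(W)$ by the value of the prize slot under $z$.
\end{enumerate}
So the difference grows by at most $B$. For inconsistent $z$ this is not enough
to catch up with $W$, by~\eqref{eq:deficit} and because
$2\theta S\Lambda/\delta\ge QS=B$. For nonzero consistent $z$, at most
$Q\min(|x|,S)$ of the bribed voters yield $1$ and the others yield at most
$\gamma$. So the difference grows by at most
\begin{equation}\label{eq:gain}
 \gamma B+(1-\gamma)Q\min(|x|,S)=\gamma B+2\theta\Lambda\min(|x|,S).
\end{equation}

If there is no good vector, then \eqref{eq:good}, \eqref{eq:deficit}, and
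\eqref{eq:gain} show that $W$ remains the unique winning committee after each
bribery. If $x$ is good, then we bribe the $QS=B$ prize voters in the prize
slots with value $1$. This attains~\eqref{eq:gain}, so $W_z$ beats $W$ by at
least $\Lambda/4$. In the case of additions, only losers receive approvals.
Moreover, all winning committees then come from nonzero consistent assignments.
So all of them contain the master slot's real candidate with value $1$, and
none contains the one with value $0$. Using these two candidates as $p$ handles
constructive and destructive bribery, respectively.

The chosen drops $d$, and the numbers $1/\delta_d$ for them, are bounded by a
computable function of $h$. So the reduction takes time polynomial in $n$ times
a computable function of $h$, and a polynomial-time algorithm for one of our
problems would put \textsc{Clique} in $\fpt$. If $\delta_d\ge d^{-c}$ for all
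large $d$, then all these numbers are polynomial in $h$, and the reduction runs
in polynomial time.
\end{proof}

\section{Summary}

Interval structure makes all Thiele rules easy to evaluate, but priced
constructive bribery is $\np$-complete for each of them except in the three
cases known to be easy for AV. Margins of victory under additions are more
accessible. In CI elections, their complexity is decided by whether the rule
has finitely many drops, which separates CC from PAV. When only losers receive
approvals, the margin is easy in VI elections for all the rules (with unary
prices and supported candidates), which separates the two domains.

Several cases remain open. With unit prices, we do not know the complexity of
constructive bribery in VI elections for rules other than AV, or of deleting
and swapping approvals in CI elections for rules such as CC. For the margin of
victory, we have not classified deletions and swaps in CI elections for rules
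with finitely many drops, or any operation other than \textsc{AddToLosers} in
VI elections. It would also be interesting to know how well the margin of PAV
can be approximated in CI elections.

\end{document}
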